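\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\ub}{\overline{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sign}{\operatorname{sign}}

\title{Optimal robust discretization of box constrained elliptic optimal
control problems in three dimensions by random point sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed tracking for the Poisson equation on a convex polyhedron
in $\R^3$, with a pointwise bound on the control and $L^2$ regularization
parameter $\varrho$. The target ranges over the unit ball of $H^s$,
$0\le s<2$. Nothing is assumed about the structure of the optimal control.
We determine how accurately the optimal state can be computed in $L^2$ from
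$n=h^{-3}$ adaptively chosen linear measurements of the target, such as the
entries of a load vector. For $0\le\varrho\le h^4$, the best worst-case error
of deterministic methods is of exact order $h^{1+s/2}$. The best root mean
square error of randomized methods is of exact order $h^{7/4+s/8}$. The latter
bound is attained, uniformly for all $\varrho\ge0$, by a convex scheme that
puts one point source at a random position in each cube of a uniform grid.
Optimality refers to the number of measurements, not to arithmetic work.
\end{abstract}

\noindent\textbf{Keywords:} Elliptic optimal control, control constraints,
robust error estimates, stratified sampling, information-based complexity.

\noindent\textbf{MSC:} 49M25, 65N15, 65N30, 65C05, 65Y20.

\section{Introduction}

Let $\Omega\subset\R^d$, $d=1,2,3$, be a bounded convex polytope. Given a
target $\ub\in L^2(\Omega)$ and a parameter $\varrho\ge0$, we seek the state
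$u_\varrho$ and the control $z_\varrho$ that minimize
\begin{equation}\label{cost}
 \mathcal J(u,z)=\frac12\|u-\ub\|^2+\frac\varrho2\|z\|^2
\end{equation}
under the constraints
\begin{equation}\label{state}
 -\Delta u=z\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
 \qquad |z|\le1\ \text{ in }\Omega .
\end{equation}
Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and the inner product of
$L^2(\Omega)$. We write $u=Sz$ for the solution of the Dirichlet problem.
The minimizer is unique, also for $\varrho=0$. In terms of the adjoint
$p_\varrho=S(u_\varrho-\ub)$, it is characterized by
\begin{equation}\label{VI}
 (p_\varrho(x)+\varrho z_\varrho(x))\,(v-z_\varrho(x))\ge0
 \quad\text{for all }v\in[-1,1]
\end{equation}
and almost all $x$; see \cite{Tr}. We use a Borel representative of
$z_\varrho$ for which \eqref{VI} holds everywhere.

Without the bound on the control, Langer, L\"oscher, Steinbach and Yang
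\cite{LLSY} showed that linear finite elements of mesh size $h$, with
$\varrho=h^4$, approximate a target of smoothness $s$ with error $O(h^s)$.
Later developments are surveyed in \cite{LLSY2}, and constraints are treated
in \cite{GLS} for the energy regularization. Under \eqref{state}, a rough
target is out of reach, and the object to be computed is $u_\varrho$. This
function is bounded in $H^2(\Omega)$, so the finite element space contains an
approximation with error $O(h^2)$. However, the constants in the second order
estimates for the variational discretization grow like $\varrho^{-1/2}$
\cite{Hi,GKVW}, which makes them void for $\varrho=h^4$. The estimates in
\cite{DH,Wa,vDH} that survive as $\varrho\to0$ exceed first order only under
structural assumptions, such as $|\{|p_0|\le r\}|\le cr^\kappa$.

We ask which accuracy is possible without such assumptions, for finite
elements of any degree and for other methods. A \emph{deterministic method of
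size $n$} evaluates $n$ continuous linear functionals at $\ub\in H^s(\Omega)$.
Each functional may depend on the values already obtained. The output is an
arbitrary $L^2(\Omega)$-valued function of the $n$ values. This covers every
Galerkin scheme that sees the target through a load vector of length $n$.
A \emph{randomized method of size $n$} is a measurable family of such methods,
indexed by a random parameter. We put
\[
 e^{\rm det}(n,\varrho)=\inf\sup_{\ub}\|u_\varrho-\widehat u\|,\qquad
 e^{\rm ran}(n,\varrho)=\inf\sup_{\ub}
 \big(\E\|u_\varrho-\widehat u\|^2\big)^{1/2}.
\]
The suprema are over $\|\ub\|_{H^s(\Omega)}\le1$, the infima are over the
respective methods, and $\widehat u$ is the output. Our main result is that,
for $d=3$, $0\le s<2$, $h=n^{-1/3}$, $0\le\varrho\le h^4$ and large $n$,
\begin{equation}\label{main}
 e^{\rm det}(n,\varrho)\simeq h^{1+s/2},\qquad
 e^{\rm ran}(n,\varrho)\simeq h^{7/4+s/8}.
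\end{equation}
Both upper bounds hold uniformly for all $\varrho\ge0$. For $L^2$ targets,
no deterministic method improves on the first order of linear elements,
whereas a randomized method has order $7/4$.

The optimal randomized method is a box constrained convex quadratic program
with $O(n)$ unknowns. Its measurements are exact point values of $S\ub$.
Deterministic methods are allowed to use such values too. We do not count the
arithmetic needed to take the measurements or to solve the discrete problem.
The lower bounds do not cover nonlinear measurements, such as local norms of
the target.

The gap in \eqref{main} is caused by the constraint. For linear problems
between Hilbert spaces and arbitrary linear measurements, randomization does
not improve the order \cite{No}. Known gains for linear elliptic equations
concern the case where only point values of the data are available \cite{He}.
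In our problem, a deterministic method misses oscillations of amplitude
$h^{2+s}$ in the adjoint, and \eqref{VI} turns them into a systematic change of
the control. Random sampling replaces this bias by noise. Unless the control
varies within a cube, that cube contributes little noise. If it does vary,
the cube contains points at which the control is cheap to change, and the
optimization uses them to damp the noise.

The setting, and the use of invisible perturbations and of averages for lower
bounds, come from information-based complexity \cite{Ba,TWW}. Sampling one
point per cube is Haber's quadrature \cite{Ha}. Chaining and localization by
convexity are standard for penalized least absolute deviation estimators
\cite{vdG}, where a lower bound on the density of the residuals near zero is
usually assumed. The main new step here is Lemma~\ref{lem:switch}, which
derives a substitute for that assumption from the regularity of the adjoint.

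Section~\ref{sec:reg} contains elementary stability estimates.
Section~\ref{sec:fem} treats finite elements and general deterministic
methods. The randomized scheme is analyzed in Section~\ref{sec:ran}, and its
optimality is proved in Section~\ref{sec:low}. Section~\ref{sec:out} lists
what remains open.

\section{Regularization error estimates}\label{sec:reg}

Throughout, $0\le s<2$. Positive constants $c$ may depend on $\Omega$, on $s$,
and on the degree and the mesh regularity of a finite element space. They do
not depend on $\varrho$, $h$ or the target. Fractional norms are
Sobolev--Slobodeckij norms. Since $\Omega$ is convex, $\|\Delta\cdot\|$ is
equivalent to the $H^2$ norm on $V=H^2(\Omega)\cap H^1_0(\Omega)$, and
$S:L^2(\Omega)\to V$ is an isomorphism \cite{Gr}. The following estimates are
standard.

\begin{lemma}\label{lem:reg}
Let $u_\varrho$ and $u_\varrho'$ be the optimal states for the targets $\ub$
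and $\ub'$. Then
\[
 \|u_\varrho\|_{H^2(\Omega)}\le c,\qquad
 \|u_\varrho-u_0\|\le c\varrho^{1/2},\qquad
 \|u_\varrho-u'_\varrho\|^2\le c\,\|S(\ub-\ub')\| .
\]
\end{lemma}

\begin{proof}
The first bound follows from $|z_\varrho|\le1$. For the others, test the
inequality \eqref{VI} of each of the two problems with the control of the other
one, integrate, and add. The results are
\[
 \|u_\varrho-u_0\|^2\le\varrho\,(z_\varrho,z_0-z_\varrho),\qquad
 \|u_\varrho-u_\varrho'\|^2\le(S(\ub-\ub'),z_\varrho-z_\varrho').\qedhere
\]
\end{proof}

\section{Finite element error estimates}\label{sec:fem}

Let $V_h\subset H^1_0(\Omega)$ be the Lagrange space of degree $k$ on a shape
regular, quasi-uniform simplicial mesh of size $h$. Let $R_h$ be the Ritz
projection and $S_h=R_hS$. The variational discretization \cite{Hi} replaces
$S$ by $S_h$ in \eqref{cost}--\eqref{state}. We denote its optimal state by
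$u_{\varrho h}$. The usual comparison argument, as in \cite{DH}, gives the
following bound.

\begin{lemma}\label{lem:fem}
If $k\ge1+s$ and $p_\varrho\in H^{2+s}(\Omega)$, then
\[
 \|u_\varrho-u_{\varrho h}\|\le
 c\,\big(1+\|p_\varrho\|_{H^{2+s}(\Omega)}\big)^{1/2}h^{1+s/2}.
\]
\end{lemma}

\begin{proof}
Let $z_{\varrho h}$ be a discrete optimal control,
$\zeta=z_{\varrho h}-z_\varrho$ and $p_{\varrho h}=S_h(u_{\varrho h}-\ub)$.
The two variational inequalities give $(\zeta,p_\varrho-p_{\varrho h})\ge0$.
We have $R_hp_\varrho-p_{\varrho h}=S_h(u_\varrho-u_{\varrho h})$ and
$S_h\zeta=u_{\varrho h}-u_\varrho+(S-S_h)z_\varrho$. Hence
\[
 \|u_\varrho-u_{\varrho h}\|^2\le(\zeta,p_\varrho-R_hp_\varrho)
 +((S-S_h)z_\varrho,u_\varrho-u_{\varrho h}).
\]
Now use $|\zeta|\le2$ and the $L^2$ error estimates for $R_h$.
\end{proof}

To see that this order cannot be improved, we construct a family of targets.
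It will be used again in Section~\ref{sec:low}. Fix $\vartheta\in(0,1]$, and
for small $\lambda>0$ put
\[
 a=\lambda^{2+s},\qquad t=(\vartheta a)^{1/4}.
\]
Since $s<2$, the ratio $t/\lambda$ grows like a positive power of $1/\lambda$.
Constants will not depend on $\vartheta$, provided $\lambda$ is small enough in
terms of $\vartheta$.

Fix a cube $\Omega_0\subset\Omega$ with $|\Omega_0|\le1$ and a number
$\kappa\in(0,1/8]$. Fill $\Omega_0$, as far as possible, with a grid of cubes
$Q$ of side $t$. Let $B_Q(r)$ be the ball of radius $rt$ about the center of
$Q$, and let $F_Q=Q\setminus B_Q(1/3)$ and $F=\bigcup_QF_Q$. By scaling fixed
smooth functions with values in $[0,1]$, choose
\begin{align*}
 &\chi_Q\in C_0^\infty(B_Q(1/3))\quad\text{with }\chi_Q=1\text{ on }B_Q(1/4),\\
 &\psi_Q\in C_0^\infty(B_Q(1/4))\quad\text{with }\psi_Q=1\text{ on }B_Q(1/8).
\end{align*}
Fill each $B_Q(\kappa)$ with a grid of small cubes of side $\lambda$. Their
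total number $m$ satisfies $c\lambda^{-d}\le m\le|\Omega_0|\lambda^{-d}$. Fix
$P\in C_0^\infty((0,1)^d)$ with $0\le P\le1$ and $P=1$ on some ball, and let
$P_i$ be its scaled copy on the $i$-th small cube. For $\xi\in\R^m$, and for a
function $z^*$ supported in $\Omega_0$ with $|z^*|\le1$, define
\begin{equation}\label{family}
 \varphi^\xi=a\Big(\sum_Q\chi_Q+\sum_{i=1}^m\xi_iP_i\Big),\qquad
 z^\xi=-\sign\varphi^\xi,\qquad \ub^\xi=\Delta\varphi^\xi+Sz^*,
\end{equation}
where $\sign0=0$.

Put $[w]_Q^2=\|D^2w\|_{L^2(Q)}^2+t^{-4}\|w\|_{L^2(Q)}^2$. Scaling the Sobolev
embedding and an equivalence of norms on the unit cube gives
\begin{equation}\label{local}
 t^{d/2-2}\sup_Q|w|\le c\,[w]_Q,\qquad
 [w]_Q\le c\big(\|D^2w\|_{L^2(Q)}+t^{-2-d/2}\|w\|_{L^1(F_Q)}\big).
\end{equation}

\begin{lemma}\label{lem:family}
If $|\Omega_0|$ is small enough, then $\|\ub^\xi\|_{H^s(\Omega)}\le1$ whenever
$|\xi|\le2\sqrt m$. For any $\xi$, let $u$ and $z$ be optimal for the target
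$\ub^\xi$ and $\varrho=0$, and let $w=S(u-Sz^*)$. Then
$z=-\sign(\varphi^\xi+w)$ wherever $\varphi^\xi+w\ne0$, and
\begin{equation}\label{energy}
 \|\Delta w\|^2+\|w\|_{L^1(F)}\le(z^\xi-z^*,w).
\end{equation}
\end{lemma}

\begin{proof}
The $P_i$ have disjoint supports, and so have the $\chi_Q$. Interpolation
between $L^2$ and $H^2$ gives
\[
 \|\Delta\varphi^\xi\|_{H^s(\Omega)}\le
 ca\big(t^{-2-s}|\Omega_0|^{1/2}+\lambda^{-2-s+d/2}|\xi|\big).
\]
Together with $\|Sz^*\|_{H^2(\Omega)}\le c|\Omega_0|^{1/2}$, this bounds
$\|\ub^\xi\|_{H^s(\Omega)}$ by $c|\Omega_0|^{1/2}(1+m^{-1/2}|\xi|)$, with $c$
independent of $\Omega_0$.

The adjoint is $S(u-\ub^\xi)=\varphi^\xi+w$, so the formula for $z$ is
\eqref{VI}. By monotonicity of the sign, $(z-z^\xi)w\le0$ in $\Omega$. On $F$
we have $\varphi^\xi=0$, so this product equals $-|w|$ there. Since
$\|\Delta w\|^2=(z-z^*,w)$, we obtain \eqref{energy}.
\end{proof}

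We fix such a cube $\Omega_0$ and come to the main result of this section.

\begin{theorem}\label{thm:det}
Let $d\in\{1,2,3\}$, $0\le s<2$ and $h=n^{-1/d}$, with $n$ sufficiently large.
Then
\[
 e^{\rm det}(n,\varrho)\le c\,h^{1+s/2}\ \text{ for all }\varrho\ge0,\qquad
 e^{\rm det}(n,\varrho)\ge c'h^{1+s/2}\ \text{ for }0\le\varrho\le h^4 .
\]
\end{theorem}

\begin{proof}
Let $\Pi_h$ be the $L^2$ projection onto discontinuous piecewise linear
functions, on a mesh of size comparable to $h$ with at most $n$ degrees of
freedom. By duality, $\|S(\ub-\Pi_h\ub)\|\le ch^{2+s}$. By
Lemma~\ref{lem:reg}, the optimal state for the target $\Pi_h\ub$ satisfies the
upper bound.

For the lower bound it suffices, by Lemma~\ref{lem:reg}, to take $\varrho=0$.
Let $\vartheta=1$, and let $\lambda$ be a fixed multiple of $h$ such that
$m\ge2n$. Let $z^*=z^0$ be the function $z^\xi$ for $\xi=0$. By \eqref{VI}, the
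optimal state for $\ub^0$ is $Sz^*$.

Run a given method on $\ub^0$. The vectors $\xi$ for which its $n$ functionals
annihilate $\ub^\xi-\ub^0$ form a subspace of dimension at least $m/2$. A
vertex of the intersection of this subspace with $[-2,2]^m$ has at least $m/2$
entries $\pm2$. After a change of sign, we get a vector $\xi$ in this
intersection with at least $m/4$ entries $-2$. The method returns the same
output for $\ub^\xi$ and $\ub^0$. The two optimal states have distance
$\|\Delta w\|$, with $w$ from Lemma~\ref{lem:family}.

Put $W=\sum_Qt^d\sup_Q|w|$. The function $z^\xi-z^*$ is supported in the balls
$B_Q(\kappa)$, so \eqref{local} and \eqref{energy} give
\[
 W\le ct^2\|\Delta w\|+c\|w\|_{L^1(F)}\le ct^2\|\Delta w\|+c\kappa^dW .
\]
We fix $\kappa$ so small that $W\le ct^2\|\Delta w\|$ follows.

Let $\psi=\sum_Q\psi_Q$. On its support $z^*=-1$, so $z-z^*\ge0$ there. The
set $\{\varphi^\xi=-a\}$ has measure at least some $c_1>0$, and $\psi=1$ on it.
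At its points with $|w|<a$ we have $z=1$. Therefore
\[
 2c_1-2W/a\le(z-z^*,\psi)=(\Delta w,\Delta\psi)\le ct^{-2}\|\Delta w\|.
\]
As $a=t^4$, it follows that $\|\Delta w\|\ge ct^2\ge ch^{1+s/2}$. The error is
at least half of this for one of the two targets.
\end{proof}

On $\Omega=(0,1)^d$, sine series show that
$\|p_\varrho\|_{H^{2+s}(\Omega)}\le c\,(1+\|(-\Delta)^{s/2}\ub\|)$, where
$-\Delta$ is the Dirichlet Laplacian. The two targets used above are also
bounded in this norm, by the same interpolation. On such a class of targets,
$1+s/2$ is therefore the exact robust order of finite elements of every degree
$k\ge1+s$.

\section{Robust randomized discretization}\label{sec:ran}

In this section $d=3$. Consider the cubes $T$ of a uniform grid of width
$h\le1$ that meet $\Omega$. Choose independent, uniformly distributed points
$X_T\in T$, and discard those outside $\Omega$. The Green function
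$G_x\in L^2(\Omega)$ is defined by $(G_x,f)=(Sf)(x)$. The discrete problem is
\begin{equation}\label{scheme}
 \min_{|z_T|\le1}\ \frac12\Big\|h^3\sum_Tz_TG_{X_T}-\ub\Big\|^2
 +\frac\varrho2\,h^3\sum_Tz_T^2 .
\end{equation}
Its optimal state $\widehat u=h^3\sum_Tz_TG_{X_T}$ is unique. It depends on the
target only through the $O(h^{-3})$ numbers $(G_{X_T},\ub)$.

We use two theorems of Birman and Solomjak \cite{BS}.
\begin{itemize}
\item[(B1)] Let $1\le\sigma<3$, $f\in H^\sigma(0,1)$ and $N\ge1$. There is a
piecewise quadratic function $\pi$ with at most $N$ pieces such that
$\|f-\pi\|_{L^\infty}\le cN^{-\sigma}\|f\|_{H^\sigma}$.
\item[(B2)] The unit ball of $H^2$ on a cube in $\R^3$, and hence by extension
on $\Omega$, has an $r$-net in the maximum norm with at most $\exp(cr^{-3/2})$
elements.
\end{itemize}

Let $\mathcal T$ be the set of grid cubes contained in $\Omega$. For
$\delta\in V$ and $T\in\mathcal T$, let $\delta_T$ be the mean of $\delta$ over
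$T$. We call $T$ \emph{exceptional} for $\delta$ if
$\osc_T\delta>|\delta_T|/2$. The first lemma will allow us to replace $\delta$
by its means.

\begin{lemma}\label{lem:exc}
For every $\delta\in V$,
\[
 h^3\sum_{T\text{ exceptional}}\osc_T\delta\le ch^2\|\Delta\delta\|.
\]
\end{lemma}

\begin{proof}
Let $f\in C_0^\infty(\R)$ and $\eta>0$. Then
\[
 \int_\R(\eta|f'|-|f|)_+\,dx
 =\eta\int_0^\infty\big|\{|f|<\eta r,\ |f'|>r\}\big|\,dr
 \le\eta^2\|f''\|_{L^1}.
\]
Indeed, each component of $\{|f'|>r\}$ contributes a length of at most $2\eta$,
and the integral over $r$ of the number of components is at most
$\frac12\|f''\|_{L^1}$. By extension, density and Fubini's theorem,
\begin{equation}\label{kato}
 \int_\Omega(12h|\partial_k\delta|-|\delta|)_+\,dx\le ch^2\|\Delta\delta\|,
 \qquad k=1,2,3 .
\end{equation}
On $T$, the function $\delta$ differs by at most
$e_T=ch^{1/2}\|D^2\delta\|_{L^2(T)}$ from an affine function whose gradient is
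the mean of $\nabla\delta$. So for some $k$ the mean of $3h|\partial_k\delta|$
is at least $\osc_T\delta-2e_T$. If $T$ is exceptional, then
$|\delta|\le3\osc_T\delta$ on $T$. The mean over $T$ of the integrand in
\eqref{kato} is then at least $\osc_T\delta-8e_T$. Sum over $T$, and use
$h^3\sum_Te_T\le ch^2\|\Delta\delta\|$.
\end{proof}

From now on $\|\ub\|_{H^s(\Omega)}\le1$, and we put $p=p_\varrho$ and
$t=h^{(2+s)/4}\ge h$. By Lemma~\ref{lem:reg},
$\|p\|_{H^2(\Omega)}+\|\Delta p\|_{H^s(\Omega)}\le c$. For a level
$v\in(-1,1)$ let
\[
 A=\{z_\varrho>v\},\qquad q=p+\varrho v,\qquad
 \theta_T=h^{-3}\min\{|T\cap A|,|T\setminus A|\}.
\]
By \eqref{VI},
\begin{equation}\label{sides}
 q\le0\ \text{ on }A,\qquad q\ge0\ \text{ on }\Omega\setminus A.
\end{equation}
The next lemma says that, if $A$ splits a cube, then $|q|$ is small on a
definite portion of both parts.

\begin{lemma}\label{lem:switch}
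Fix $\alpha\in(1+s,3)$. There are numbers $a_T\ge0$, $T\in\mathcal T$, such
that
\begin{equation}\label{cheap}
 |\{x\in E:|q(x)|\le r\}|\ge\tfrac1{12}\,h^3\theta_T\min\{1,r/a_T\}
\end{equation}
for all $r>0$ and for both $E=T\cap A$ and $E=T\setminus A$, and
\begin{equation}\label{count}
 h^3\sum_{a_T>a}\theta_T\le c\,\big(h+(t^4/a)^{1/\alpha}\big)
 \quad\text{for all }a>0 .
\end{equation}
Here $r/0=\infty$, and $c$ does not depend on $v$.
\end{lemma}

\begin{proof}
Put $a_T=0$ if $\theta_T=0$. Otherwise consider the axis-parallel segments $I$
of length $h$ that cross $T$, and let
$\theta_I=h^{-1}\min\{|I\cap A|,|I\setminus A|\}$. The variance of $1_A$ on $T$
is at least $\theta_T/2$, and its variance on $I$ is at most $\theta_I$. By the
Efron--Stein inequality \cite{BLM}, there is a direction $k$ for which the mean
of $\theta_I$ is at least $\theta_T/6$. On almost every segment in this
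direction $q$ is $C^1$, and we put $a_I=h\max_I|\partial_kq|$. Let $a_T$ be a
median of $a_I$ with respect to the weight $\theta_I$.

If $\theta_I>0$, then $q$ has a zero on $I$ by \eqref{sides}. Either
$q\ge-r$ on all of $I$, or the set $\{-r<q<0\}\subset A$ has length at least
$hr/a_I$ in $I$. In both cases
\[
 |\{x\in I\cap A:|q(x)|\le r\}|\ge h\,\theta_I\min\{1,r/a_I\}.
\]
The same holds for $I\setminus A$. Integration over the segments with
$a_I\le a_T$ gives \eqref{cheap}.

Put $g=a/h$. Call a segment in direction $k$ \emph{steep} if it contains a zero
of $q$ and $\max_I|\partial_kp|\ge g$. By the definition of the median, the
left side of \eqref{count} is at most $12$ times the volume covered by steep
segments, summed over the three directions. We estimate this volume for fixed
$k$.

Take a Whitney decomposition of $\Omega$ into dyadic cubes $W$, with side $R$
comparable to the distance from $\partial\Omega$ and with $4W\subset\Omega$.
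Apart from cubes of total volume at most $ch$, each $T\in\mathcal T$ lies in
some $2W$. Let $\chi_W\in C_0^\infty(3W)$ be a scaled cutoff function that
equals one on $2W$, and let $f=\chi_W\partial_kp$. Interior regularity and
scaling give
\begin{equation}\label{gW}
 R^{s-1/2}|f|_{H^{1+s}(\R^3)}\le c\,g_W,\qquad
 g_W=R^{-3/2}\big(\|\nabla p\|_{L^2(4W)}+R\|\Delta p\|_{H^s(4W)}\big).
\end{equation}

Fix a line in direction $k$, and let $M$ be $R^{s+1/2}$ times the $H^{1+s}$
seminorm of $f$ on this line. For $g'\ge g$, we count the steep segments in
$2W$ on this line with $g'\le\max_I|f|<2g'$. There are none unless $g'\le cM$.
In that case (B1) gives a piecewise quadratic $\pi$ with $|f-\pi|\le g'/4$ and
with $N\le c(M/g')^{1/(1+s)}$ pieces. Within $2W$, the set $\{|\pi|\ge g'/2\}$
is a union of at most $cN$ intervals. On each of them $q$ is monotone, with
slope at least $g'/4$ in modulus. Each counted segment contains a point of one
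of these intervals, and $|q|\le2g'h$ on the whole segment. Two such points in
the same interval are at most $16h$ apart. So at most $cN$ segments are
counted. Summing over $g'=2^jg$, $j\ge0$, we find at most
$c(M/g)^{1/(1+s)}$ steep segments on the line in $2W$.

We integrate over the lines, using H\"older's inequality and \eqref{gW}. The
steep segments in $2W$ cover a volume of at most
\[
 c\min\big\{R^3,\ hR^2(g_W/g)^{1/(1+s)}\big\}
 \le cR^3\Big(\frac{t^4}{a}\,R^{-1-s}g_W\Big)^{1/\alpha}.
\]
There are at most $cR^{-2}$ Whitney cubes of side $R$. The cubes $4W$ have
bounded overlap and lie in a boundary strip of width $cR$. By the trace
inequality, the integral of $|\nabla p|^2$ over this strip is at most $cR$.
Hence the sum of $g_W^2$ over these cubes is at most $cR^{-2}$, and so is the
sum of $g_W^{1/\alpha}$. Finally, $\sum_RR^{1-(1+s)/\alpha}$ converges, because
$\alpha>1+s$. This proves \eqref{count}.
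\end{proof}

The last lemma quantifies the damping of the noise. We write
$m_a(y)=\min\{y^2/a,|y|\}$, and $\|Z\|_{\mathbb P}=(\E Z^2)^{1/2}$ for a random
variable $Z$.

\begin{lemma}\label{lem:chain}
Let $\mathcal C\subset\mathcal T$ satisfy
$h^3\sum_{T\in\mathcal C}\theta_T\le c\nu$, where $h^3\le\nu\le1$. Let
$f_T:\R\to\R$ be a random function depending on $X_T$ only, with $f_T(0)=0$ and
with Lipschitz constant $L_T$. Suppose that
\[
 L_T\le2,\qquad \E L_T\le3\theta_T,\qquad
 \E f_T(y)\le-\tfrac1{96}\,\theta_T\,m_a(y)\quad\text{for all }y\in\R .
\]
If $0<\varepsilon\le\min\{a,D\}$, then
\[
 \Big\|\sup_{\delta\in V,\ \|\Delta\delta\|\le D}
 h^3\sum_{T\in\mathcal C}f_T(\delta_T)\Big\|_{\mathbb P}
 \le c\Big(\frac{\nu\varepsilon^2}a+h^3a\Big(\frac D\varepsilon\Big)^{3/2}
 +h^2\nu^{1/3}D\Big).
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality \cite{BLM} with a union bound, in the following
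form. Consider at most $e^H$ sums $U_i$, where $H\ge1$. Each consists of
independent centered variables bounded by $b$, and has variance at most $V_i$.
Then there is a random $\Lambda\ge0$ with $\|\Lambda\|_{\mathbb P}\le cH$ such
that, for all $i$ and all $\eta\in(0,1]$,
\begin{equation}\label{bern}
 U_i\le(2V_i\Lambda)^{1/2}+b\Lambda\le\eta V_i/b+2b\Lambda/\eta .
\end{equation}

The vectors $y=(\delta_T)_{T\in\mathcal C}$ with $\|\Delta\delta\|\le D$ have
entries bounded by $cD$. By (B2), they have $r$-nets $\mathcal Y_r$ in the
maximum norm with $\log\#\mathcal Y_r\le c(D/r)^{3/2}$. The centered function
$\bar f_T=f_T-\E f_T$ has Lipschitz constant at most
$\bar L_T=L_T+\E L_T\le4$, and $\E\bar L_T+\E\bar L_T^2\le c\theta_T$. Let
$[\,\cdot\,]_r$ be the truncation to $[-r,r]$. We split
\[
 \bar f_T(y_T)=\bar f_T([y_T]_a)+\sum_{r=a,2a,4a,\dots}g_{T,r}(y_T),\qquad
 g_{T,r}=\bar f_T([\,\cdot\,]_{2r})-\bar f_T([\,\cdot\,]_r).
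\]
Let $\eta\le1/4$ be a constant to be fixed below.

\emph{Large values.} Only $r\le cD$ contributes. Let $y'$ be a point of
$\mathcal Y_{\eta r}$ nearest to $y$. Since $g_{T,r}$ vanishes on $[-r,r]$,
\[
 \sum_Tg_{T,r}(y_T)\le\sum_{|y_T'|>r/2}\big(g_{T,r}(y'_T)+2\eta r\bar L_T\big).
\]
For fixed $y'$, the summands are independent and bounded by $cr$. Their means
are at most $c\eta r\theta_T$, and their variances are at most $cr^2\theta_T$.
By \eqref{bern}, the right side is at most
\[
 c\eta r\sum_{|y_T|>r/4}\theta_T+cr\Lambda_r/\eta,\qquad
 \|\Lambda_r\|_{\mathbb P}\le c\,(D/(\eta r))^{3/2}.
\]
The sum of the values $r<4|y_T|$ is at most $32\,m_a(y_T)$. So the sum over $r$
is bounded by $c\eta\sum_T\theta_Tm_a(y_T)$ plus a random variable that does
not depend on $y$. Its norm is at most
$c(\eta)\,a(D/a)^{3/2}\le c(\eta)\,a(D/\varepsilon)^{3/2}$.

\emph{The coarsest net.} Let $\varepsilon_k=2^{-k}\varepsilon$, and let $y^k$
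be a point of $\mathcal Y_{\varepsilon_k}$ nearest to $y$. The variable
$\bar f_T([y_T^0]_a)$ is bounded by $4a$. For fixed $y^0$ its variance is at
most $c\theta_T[y^0_T]_a^2$, and $[y_T^0]_a^2\le2a\,m_a(y_T)+2\varepsilon^2$.
By \eqref{bern},
\[
 \sum_T\bar f_T([y_T^0]_a)\le c\eta\sum_T\theta_Tm_a(y_T)
 +\frac{c\nu\varepsilon^2}{h^3a}+\frac{ca\Lambda}\eta,\qquad
 \|\Lambda\|_{\mathbb P}\le c\,(D/\varepsilon)^{3/2}.
\]

\emph{Finer nets.} Let $K\ge0$ be the first index with
$\varepsilon_K\le Dh^2\nu^{-2/3}$. For $1\le k\le K$ we have
$H_k=(D/\varepsilon_k)^{3/2}\le c\nu h^{-3}$. There are at most $e^{cH_k}$
pairs $(y^{k-1},y^k)$, each at distance at most $3\varepsilon_k$. The first
inequality in \eqref{bern} bounds
\[
 \sum_T\big(\bar f_T([y_T^k]_a)-\bar f_T([y_T^{k-1}]_a)\big),
\]
for all $y$, by a variable of norm at most
$c\varepsilon_k(\nu h^{-3}H_k)^{1/2}$. After multiplication by $h^3$, these
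norms sum to at most $ch^{3/2}\nu^{1/2}D^{3/4}\varepsilon^{1/4}$. This is a
multiple of the geometric mean of the first two terms in the assertion. The
step from $y^K$ to $y$ contributes at most $h^3\varepsilon_K\sum_T\bar L_T$.
Since $\nu\ge h^3$, its norm is at most
$c\nu\varepsilon_K\le ch^2\nu^{1/3}D$.

Finally, choose $\eta$ so small that $\sum_T\E f_T(y_T)$ absorbs the two terms
$c\eta\sum_T\theta_Tm_a(y_T)$.
\end{proof}

We can now prove the error estimate for \eqref{scheme}.

\begin{theorem}\label{thm:ran}
Let $\Omega\subset\R^3$ be a bounded convex polyhedron, $0\le s<2$ and
$\|\ub\|_{H^s(\Omega)}\le1$. For all $\varrho\ge0$ and $0<h\le1$, the optimal
state of \eqref{scheme} satisfies
\[
 \big(\E\|u_\varrho-\widehat u\|^2\big)^{1/2}\le c\,h^{7/4+s/8}.
\]
\end{theorem}

\begin{proof}
Put $D=(h^3t)^{1/2}=h^{7/4+s/8}$, so that $h^2\le D\le t^2$. We extend
functions by zero outside $\Omega$ and write
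$\langle f\rangle=h^3\sum_Tf(X_T)$.

\emph{Step 1: a basic inequality.} Let
$\widehat\delta=S(\widehat u-u_\varrho)$. Then
\[
 \|\widehat u-u_\varrho\|^2=\|\Delta\widehat\delta\|^2
 =h^3\sum_Tz_T\widehat\delta(X_T)-(z_\varrho,\widehat\delta).
\]
The optimality condition of \eqref{scheme} is \eqref{VI} at $X_T$, with $z_T$
and $p+\widehat\delta$ in place of $z_\varrho$ and $p$. Fix a level $v$, with
$A$ and $q$ as above. At $X_T$ we have $q+\widehat\delta\le0$ if $z_T>v$, and
$q+\widehat\delta\ge0$ if $z_T\le v$. Define
\[
 B(x,y)=\begin{cases}(y-|q(x)|)_+,&x\in A,\\
 (-y-|q(x)|)_+,&x\in\Omega\setminus A.\end{cases}
\]
We claim that
\[
 \big(1_{\{z_T>v\}}-1_A(X_T)\big)\,\widehat\delta(X_T)
 \le-B(X_T,\widehat\delta(X_T)).
\]
Indeed, by \eqref{sides}, both sides vanish if the two indicators agree. If
they differ, the left side equals $-|\widehat\delta(X_T)|$.

Every $z\in[-1,1]$ equals $-1+\int_{-1}^11_{\{z>v\}}\,dv$. It follows that
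$\|\Delta\widehat\delta\|^2\le Y(\widehat\delta)$, where
\[
 Y(\delta)=\int_\Omega\delta\,dx-\langle\delta\rangle
 +\int_{-1}^1Y_v(\delta)\,dv,\qquad
 Y_v(\delta)=\langle1_A\delta\rangle-\int_A\delta\,dx
 -\langle B(\cdot,\delta)\rangle .
\]
Let $Z$ be the supremum of $Y$ over the ball $\|\Delta\delta\|\le D$ in $V$.
The functional $Y$ is concave and $Y(0)=0$. Hence
$Y(\delta)\le Z\|\Delta\delta\|/D$ outside this ball, and
\begin{equation}\label{basic}
 \|\widehat u-u_\varrho\|\le D+Z/D .
\end{equation}
It remains to show that $\|Z\|_{\mathbb P}\le cD^2$. All suprema below are over
the same ball.

\emph{Step 2: passage to mean values.} Put $\delta_T=0$ for cubes
$T\notin\mathcal T$. Since $V\subset C^{0,1/2}(\overline\Omega)$ and $\delta$
vanishes on the boundary, $|\delta-\delta_T|\le ch^{1/2}\|\Delta\delta\|$ on
every cube. The functional
\[
 \delta\mapsto\sum_T\Big(h^3\,1_A(X_T)\,(\delta(X_T)-\delta_T)
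 -\int_{T\cap A}(\delta-\delta_T)\,dx\Big)
\]
is thus a sum of $O(h^{-3})$ independent centered elements of the Hilbert space
$V^*$, each of norm at most $ch^{7/2}$. Its supremum has norm at most
$ch^2D\le cD^2$. The same argument, with $A$ replaced by $\Omega$, applies to
$\int_\Omega\delta\,dx-\langle\delta\rangle$.

If $T\in\mathcal T$ is not exceptional, then
$B(x,\delta(x))\ge B(x,\delta_T/2)$ on $T$. If it is exceptional, then
$B(x,\delta_T/2)\le\osc_T\delta$, and Lemma~\ref{lem:exc} bounds the total of
these terms by $ch^2D$.

In each of $T\cap A$ and $T\setminus A$, choose a subset of measure
$h^3\theta_T$ on which $|q|$ is smallest. Let $E_T$ be the union of the two
subsets, and define
\[
 f_T(y)=\eta_Ty-1_{E_T}(X_T)\,B(X_T,y/2),\qquad
 \eta_T=1_A(X_T)-h^{-3}|T\cap A|.
\]
Since $B\ge0$, the preceding estimates give
\[
 \|\sup Y_v\|_{\mathbb P}\le cD^2+
 \Big\|\sup h^3\sum_{T\in\mathcal T}f_T(\delta_T)\Big\|_{\mathbb P}.
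\]
The Lipschitz constant of $f_T$ is at most $|\eta_T|+\frac121_{E_T}(X_T)\le2$,
and the mean of this bound is at most $3\theta_T$. For $a\ge a_T$, $a>0$,
estimate \eqref{cheap} and the choice of $E_T$ give
\[
 -\E f_T(y)\ge\frac{\theta_T}{12}\int_0^{|y|/2}\min\{1,r/a\}\,dr
 \ge\frac{\theta_T}{96}\,m_a(y).
\]

\emph{Step 3: summation over classes of cubes.} Choose $J$ with
$t\le2^{-J}<2t$. Since $1<\alpha<3$, we can choose $\gamma$ with
$2\alpha/3<\gamma<(1+\alpha)/2$. Then $\gamma<\min\{2,\alpha\}$. For
$0\le j\le J$ put
\[
 a_j=2^{\alpha j}t^4,\qquad\nu_j=2^{-j},\qquad
 \varepsilon_j=2^{\gamma j}t^2D\le\min\{a_j,D\}.
\]
Let $\mathcal C_0=\{T:a_T\le a_0\}$ and
$\mathcal C_j=\{T:a_{j-1}<a_T\le a_j\}$. By \eqref{count},
$h^3\sum_{\mathcal C_j}\theta_T\le c\nu_j$. Lemma~\ref{lem:chain} bounds the
contribution of $\mathcal C_j$ by
\[
 cD^2\big(2^{(2\gamma-1-\alpha)j}+2^{(\alpha-3\gamma/2)j}+2^{-j/3}\big).
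\]
All three exponents are negative, so the sum over $j$ is at most $cD^2$.

The remaining cubes satisfy $h^3\sum\theta_T\le ct$ by \eqref{count}. For them
we use $f_T(y)\le\eta_Ty$. The mean square norm of
$\delta\mapsto h^3\sum\eta_T\delta_T$ in $V^*$ is at most
$ch^6\sum\theta_T\le cD^2$, so they also contribute at most $cD^2$.

Thus $\|\sup Y_v\|_{\mathbb P}\le cD^2$ uniformly in $v$. Minkowski's
inequality gives $\|Z\|_{\mathbb P}\le cD^2$, and \eqref{basic} completes the
proof.
\end{proof}

Projecting $\widehat u$ onto the closed convex set $\{Sz:|z|\le1\}$ does not
increase the error and needs no further measurement. The same accuracy is
therefore reached by the state of an admissible distributed control.

On a cube, the dense matrix of \eqref{scheme} can be replaced by one that is
built from sparse stiffness and mass matrices. Let $\mu_z$ be the measure with
mass $h^3z_T$ at each point $X_T$, so that $S\mu_z=h^3\sum_Tz_TG_{X_T}$.

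\begin{cor}
Let $\Omega=(0,1)^3$, let $V_h$ have degree $k\ge3$, and let $\widetilde z$
minimize
\[
 \frac12\|S_h\mu_z\|^2-h^3\sum_Tz_T\,(G_{X_T},\ub)
 +\frac\varrho2\,h^3\sum_Tz_T^2
\]
subject to $|z_T|\le1$. Then Theorem~\ref{thm:ran} also holds for
$S_h\mu_{\widetilde z}$ in place of $\widehat u$.
\end{cor}

\begin{proof}
Let $\mu=\mu_z$ for any admissible $z$, and let $\sigma\in\{0,2\}$. Local
interpolation estimates, an inverse inequality and the $L^2$ error estimate
give
\[
 |(S\mu-S_h\mu,f)|\le h^3\sum_T\|(S-S_h)f\|_{L^\infty(T\cap\Omega)}
 \le ch^{2+\sigma}\|Sf\|_{H^{2+\sigma}(\Omega)} .
\]
In particular $\|S\mu-S_h\mu\|\le ch^2$. Let $g\in V_h$ represent $\mu$ on
$V_h$ in the $L^2$ inner product. An inverse inequality gives $\|g\|\le c$.
Hence $\|Sg-S_h\mu\|\le ch^2$, and $\|S^2g\|_{H^4(\Omega)}\le c$ on the cube.
Taking $f=Sg$ and $\sigma=2$, we get
\[
 \|S\mu\|^2-\|S_h\mu\|^2=2\,(S\mu-S_h\mu,Sg)+O(h^4)=O(h^4).
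\]
So $\widetilde z$ is optimal for \eqref{scheme} up to $O(h^4)$. The functional
in \eqref{scheme} exceeds its minimum by at least
$\frac12\|S\mu_z-\widehat u\|^2$. Therefore
$\|S_h\mu_{\widetilde z}-\widehat u\|\le ch^2$.
\end{proof}

\section{Lower error estimates for randomized methods}\label{sec:low}

We return to the targets \eqref{family}, now with Gaussian coefficients.

\begin{theorem}\label{thm:low}
Let $d\in\{1,2,3\}$, $0\le s<2$ and $h=n^{-1/d}$, with $n$ sufficiently large.
For $0\le\varrho\le h^4$,
\[
 e^{\rm ran}(n,\varrho)\ge c\,h^{d/2+(4-d)(2+s)/8}.
\]
\end{theorem}

\begin{proof}
The exponent is less than $2$, so by Lemma~\ref{lem:reg} we may take
$\varrho=0$. We use the notation of Section~\ref{sec:fem}, with
$\lambda=c_*h$. The constants $c_*$ and $\vartheta$ are fixed below. Let $\xi$
be a standard Gaussian vector in $\R^m$, and put
\[
 z^*=\E z^\xi,\qquad D^2=\lambda^dt^{4-d}.
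\]
We call an event negligible if its probability decays faster than every power
of $\lambda$. The event $|\xi|>2\sqrt m$ is negligible. We may assume that all
outputs lie in a fixed ball of $L^2(\Omega)$ containing all admissible states.
By Fubini's theorem, it then suffices to prove
$\E\|u-\widehat u\|^2\ge cD^2$ for every measurable deterministic method, where
$u$ is the optimal state for $\ub^\xi$.

\emph{Step 1: the optimal control is close to $z^\xi$ on average.} Let $R_Q$ be
the norm of $(z^\xi-z^*)|_Q$ as a functional on $H^2(Q)$ with the norm
$[\,\cdot\,]_Q$. This functional is a sum of at most $(t/\lambda)^d$
independent centered terms, one for each small cube. By \eqref{local}, each has
norm at most $c\lambda^dt^{2-d/2}$. Hence $\E R_Q^2\le c\lambda^dt^4$, and
$R^2=\sum_QR_Q^2$ satisfies $\E R^2\le cD^2$.

For fixed $c_0>0$, the bounded differences inequality \cite{BLM} shows that
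$R_Q>c_0t^{2+d/2}$ has probability at most $\exp(-c(t/\lambda)^d)$. So, outside
a negligible event, this happens for no $Q$. If $c_0$ is small enough,
\eqref{energy} and \eqref{local} then give
\begin{equation}\label{apriori}
 \|\Delta w\|^2+\|w\|_{L^1(F)}\le cR^2 .
\end{equation}

Let $M_Q(y)=|\{x\in B_Q(1/4):|\varphi^\xi(x)|\le y\}|$. For $y\le a/2$, only
points with $P_i(x)>0$ for some $i$ contribute. At such a point,
\[
 \mathbb P\big(|1+\xi_iP_i(x)|\le y/a\big)
 \le\frac{y}{aP_i(x)}\exp\Big(-\frac1{8P_i(x)^2}\Big)\le\frac{cy}a .
\]
Thus $M_Q(y)$ is a sum of independent variables with values in
$[0,\lambda^d]$, and its mean is at most $ct^dy/a$. By Bernstein's inequality,
it exceeds twice this bound with probability at most
$\exp(-c(t/\lambda)^dy/a)$. For $y\ge a^{1/2}D$ we have
$(t/\lambda)^dy/a\ge\vartheta^{1/2}(t/\lambda)^{d/2}$. We take a union over $Q$
and over dyadic multiples $y$ of $a^{1/2}D$, and use $M_Q\le t^d$ for larger
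$y$. Outside a negligible event, this gives
\[
 M_Q(y)\le ct^da^{-1}\big(\min\{y,a\}+a^{1/2}D\big)
 \quad\text{for all $Q$ and all }y\ge0 .
\]

Put $\omega_Q=\sup_Q|w|$. We have $z=z^\xi$ wherever $|\varphi^\xi|>|w|$, so
$|(z-z^\xi,\psi_Q)|\le2M_Q(\omega_Q)$. By \eqref{local} and \eqref{apriori},
\[
 \sum_Qt^d\min\{\omega_Q,a\}^2\le ct^4\|\Delta w\|^2+ca\|w\|_{L^1(F)}\le caR^2 .
\]
The controls are bounded, so the negligible events do not affect the resulting
estimate
\begin{equation}\label{flip}
 \E\sum_Q(z-z^\xi,\psi_Q)^2\le ct^dD^2/a=c\,\vartheta\lambda^d .
\end{equation}

\emph{Step 2: a statistic that the method cannot predict.} Each measurement is
an affine function of $\xi$. After orthonormalization, and after replacing
redundant measurements by new ones, the method observes $\xi$ in $n$ adaptively
chosen orthonormal directions. Let $\mathcal F$ be the $\sigma$-algebra of the
observations, and let $\Pi$ be the orthogonal projection onto these directions.
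By rotation invariance and induction, the observations are independent
standard Gaussians. Moreover, given $\mathcal F$, the vector $\xi'=\Pi\xi$ is
known, and $\xi''=\xi-\xi'$ is a centered Gaussian with covariance $C=I-\Pi$.
In particular $\E|\xi'|^2=n=\sum_i(1-C_{ii})$.

Write $i\in Q$ if the $i$-th small cube lies in $Q$, and define
\[
 H_Q=\sum_{j\in Q}\big((\xi_j'')^2-C_{jj}\big).
\]
Since $\sum_jC_{ij}^2=C_{ii}\le1$,
\begin{equation}\label{HQ}
 \E[H_Q\,|\,\mathcal F]=0,\qquad \E\sum_QH_Q^2\le2m\le2\lambda^{-d}.
\end{equation}

Let $f(r)=|\{x\in(0,1)^d:1+rP(x)<0\}|$. Almost surely,
\[
 (z^\xi,\psi_Q)=-(1,\psi_Q)+2\lambda^d\sum_{i\in Q}f(\xi_i).
\]
For a standard Gaussian $\gamma$, put
$b(x,\sigma)=\E[f(x+\sigma\gamma)(\gamma^2-1)]$. The function $b$ is bounded,
and it is continuous for $\sigma>0$. We have $b(0,1)>0$, because $f(r)=0$ for
$r\ge-1$ and $f(r)>0$ for $r<-1$. Regression of $\xi_j''$ on $\xi_i''$ gives,
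for $i\in Q$,
\[
 \E[f(\xi_i)H_Q\,|\,\mathcal F]
 =b\big(\xi_i',C_{ii}^{1/2}\big)\,C_{ii}^{-1}\sum_{j\in Q}C_{ij}^2 ,
\]
with the value zero if $C_{ii}=0$. The factor after $b$ lies in $[C_{ii},1]$.
So this expression is always bounded. It exceeds a positive constant when
$|\xi_i'|$ and $1-C_{ii}$ are below a fixed threshold. The expected number of
indices that violate this condition is at most $cn$. We fix $c_*$ so small that
$n/m$ is sufficiently small, and obtain
\[
 \E\sum_Q(z^\xi,\psi_Q)H_Q\ge c\lambda^dm\ge2c_2>0,
\]
with $c_2$ independent of $\vartheta$.

\emph{Step 3: conclusion.} By \eqref{flip} and \eqref{HQ}, replacing $z^\xi$ by
$z$ changes the last expectation by at most $c\vartheta^{1/2}$. We fix
$\vartheta$ so that this is at most $c_2$. The output $\widehat u$ is
$\mathcal F$-measurable, so \eqref{HQ} gives
\begin{align*}
 c_2\le\E\sum_Q(z,\psi_Q)H_Q
 &=-\E\Big(u-\widehat u,\sum_QH_Q\Delta\psi_Q\Big)\\
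 &\le c\,t^{d/2-2}\lambda^{-d/2}\big(\E\|u-\widehat u\|^2\big)^{1/2}.
\end{align*}
Hence $\E\|u-\widehat u\|^2\ge cD^2$, which proves the theorem.
\end{proof}

Theorems~\ref{thm:det}, \ref{thm:ran} and \ref{thm:low} together give the
result announced in \eqref{main}.

\begin{cor}
Let $\Omega\subset\R^3$ be a bounded convex polyhedron and $0\le s<2$. For all
sufficiently large $n$ and all $0\le\varrho\le n^{-4/3}$,
\[
 e^{\rm det}(n,\varrho)\simeq n^{-(2+s)/6},\qquad
 e^{\rm ran}(n,\varrho)\simeq n^{-(14+s)/24},
\]
with constants that depend only on $\Omega$ and $s$. The suprema of the two
errors over all $\varrho\ge0$ have the same orders.
\end{cor}

\section{Conclusions and outlook}\label{sec:out}

For box constrained Poisson control with targets in $H^s$, $0\le s<2$, the
best robust order of deterministic methods based on linear measurements is
$1+s/2$. Higher polynomial degrees and other meshes cannot improve it in the
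worst case. On convex polyhedra in three dimensions, random point sources have
order $7/4+s/8$, and no randomized method of the same size does better. For a
piecewise constant target, such as the indicator function of a cube used in
\cite{LLSY}, Theorem~\ref{thm:ran} gives every order below $29/16$. By
Lemma~\ref{lem:reg}, the unregularized state is approximated with the same
orders as long as $\varrho\le h^{2+s}$ in the deterministic case, and
$\varrho\le h^{7/2+s/4}$ in the randomized case. Both ranges contain the choice
$\varrho=h^4$.

Three questions remain. For $d=1,2$, we have not shown that the lower bound of
Theorem~\ref{thm:low} is attained. For $s\ge2$, Theorem~\ref{thm:ran} gives
every order below $2$, but not the endpoint. Finally, we have reported no
computations and have not analyzed arithmetic work. An efficient implementation
needs accurate values of $S\ub$ at the sample points and a fast solver for
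\eqref{scheme}.

\end{document}
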